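\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Iskl}{I_{\mathrm{SKL}}}
\newcommand{\Dskl}{D_{\mathrm{SKL}}}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Individual Sample Information of the Gibbs Algorithm: Sharp Gap Bounds at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

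\begin{abstract}
The symmetrized KL information between the output of the Gibbs algorithm and its $n$ training samples determines the generalization error. Zhu and Bu proved that it differs from the sum of the individual sample informations by $o(1/n)$, when the loss is bounded and the inverse temperature $\gamma$ is fixed. We determine the sign and the size of this gap. The sum never exceeds the joint information. For losses in $[0,1]$, the worst-case relative gap has order $\min\{\gamma^2/n,\gamma/\sqrt n\}$ for all $n\ge2$ and $\gamma>0$, and the sharp asymptotic constants in the two regimes are $1/4$ and $\sqrt{\pi/8}$. The two measures are therefore uniformly equivalent exactly when $\gamma=o(\sqrt n)$. For fixed $\gamma$, we compute the limit of $n^2$ times the gap, and we remove the boundedness assumption: two moments give the rate $o(1/n)$, three give the $n^{-2}$ asymptotics, and neither order can be lowered.
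\end{abstract}

\section{Introduction}

How much a learning algorithm overfits is closely tied to how much its output reveals about the training data. This was made quantitative in \cite{russo,xu} through the mutual information between the hypothesis $W$ and the dataset $S$. The individual sample bound of \cite{bu} uses the informations between $W$ and single samples $Z_i$ instead. These are easier to estimate, because their dimension does not grow with the sample size $n$.

For the Gibbs algorithm with inverse temperature $\gamma$, the generalization error equals $\Iskl(W;S)/\gamma$, where $\Iskl$ is the symmetrized KL information \cite{aminian21,aminian23}. An equivalent formula uses the divergence caused by replacing one sample \cite{wang}, \cite[Theorem 4]{aminian23}. Both formulas involve the whole dataset. As observed in \cite{aminian23}, passing to individual samples is difficult because $\Iskl$ does not obey the chain rule. Zhu and Bu nevertheless showed, in the main theorem of \cite{zhu}, that
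\begin{equation}\label{eq:zb}
\sum_{i=1}^n\Iskl(W;Z_i)-\Iskl(W;S)=o(1/n)
\end{equation}
for a fixed bounded loss and a fixed $\gamma$. To our knowledge, this is the strongest existing comparison of the two quantities. It gives no bound at a finite $n$. It also does not allow $\gamma$ to grow, which is in general necessary for the risk to approach its minimum.

This paper replaces \eqref{eq:zb} by bounds that hold for all $n$ and $\gamma$ and have the optimal order in both. In particular:
\begin{itemize}
\item In Section~\ref{sec:non}, we show that the left side of \eqref{eq:zb} is never positive. For losses in $[0,1]$, we determine its worst-case relative size up to absolute constants.
\item In Section~\ref{sec:asy}, we find the sharp constants on both sides of the threshold $\gamma\asymp\sqrt n$. For fixed $\gamma$, we obtain the exact $n^{-2}$ term in \eqref{eq:zb} and the optimal exponents for heavy-tailed losses.
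\item In Section~\ref{sec:ex}, a sign estimation problem provides all the matching lower bounds.
\end{itemize}

\section{Preliminaries}

\subsection{Relevant Information Measures}
Let $D(P\Vert Q)$ be the KL divergence in nats, and let $\Dskl(P\Vert Q)\triangleq D(P\Vert Q)+D(Q\Vert P)$. The symmetrized KL information is
\begin{align*}
\Iskl(X;Y)&\triangleq\Dskl(P_{X,Y}\Vert P_X\otimes P_Y)\\
&=I(X;Y)+L(X;Y),
\end{align*}
where $I$ is the mutual information and $L(X;Y)\triangleq D(P_X\otimes P_Y\Vert P_{X,Y})$ is the lautum information \cite{palomar}.

\subsection{Generalization Error of the Gibbs Algorithm}
A \emph{learning problem} consists of standard Borel spaces $\mathcal W$ and $\mathcal Z$, a prior probability measure $\pi$ on $\mathcal W$, a data distribution $\mu$ on $\mathcal Z$, and a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$. The dataset is $S=(Z_1,\dots,Z_n)\sim\mu^n$ with $n\ge2$. The empirical and population risks are $L_e(w,s)\triangleq\frac1n\sum_i\ell(w,z_i)$ and $L_\mu(w)\triangleq\E_\mu[\ell(w,Z)]$. For $\gamma>0$, the Gibbs algorithm and its population version are
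\begin{align*}
P_{W|S=s}(dw)&\propto e^{-\gamma L_e(w,s)}\pi(dw),\\
P_W^\infty(dw)&\propto e^{-\gamma L_\mu(w)}\pi(dw).
\end{align*}
We write $P_W$ for the law of the output, which depends on $n$, and we assume throughout that $\E_{P_W}[L_\mu(W)]<\infty$. The generalization error $\gen\triangleq\E[L_\mu(W)-L_e(W,S)]$ then satisfies $\gamma\gen=\Iskl(W;S)$ \cite{aminian21}. We study
\[
\In\triangleq\Iskl(W;S),\qquad \Sigma_n\triangleq\sum_{i=1}^n\Iskl(W;Z_i),
\]
and the \emph{gap} $\Delta_n\triangleq\In-\Sigma_n$.

\subsection{Other Notations}
We put
\[
\lambda\triangleq\gamma/n,\qquad\rho\triangleq\gamma/\sqrt n,\qquad U\triangleq(Z_2,\dots,Z_n).
\]
For a probability measure $\nu$ on $\mathcal W$, the doubly centered loss is
\[
\ell(w,z)-L_\mu(w)-\E_\nu[\ell(W,z)-L_\mu(W)].
\]
We call it $\tilde\ell$ when $\nu=P_W$ and $\ell_\infty$ when $\nu=P_W^\infty$, and we set
\[
\sigma^2\triangleq\E_{P_W\otimes\mu}[\tilde\ell^2],\qquad
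\sigma_\infty^2\triangleq\E_{P_W^\infty\otimes\mu}[\ell_\infty^2].
\]
We also write $Q[f]\triangleq\int f\,dQ$ and $\osc f\triangleq\sup f-\inf f$. For sequences, $f\sim g$ means $f/g\to1$.

\section{Non-asymptotic Results}\label{sec:non}
The proofs for this section are in Appendix~\ref{app:non}.

\subsection{Sign of the Gap}
Theorem 1 of \cite{zhu} expresses the gap as a difference of two averaged Jensen gaps. It can also be written as a single divergence.

\begin{theorem}\label{thm:sign}
Let $Z'\sim\mu$ be independent of $(W,S)$. For every learning problem and every $\gamma>0$,
\[
\Delta_n=n\,\E\big[D(P_{U|W,Z_1}\Vert P_{U|W,Z_1=Z'})\big]\ge0.
\]
\end{theorem}

\begin{remark}
For general channels, $\In-\Sigma_n$ can have either sign \cite{aminian23}. Remark 1 of \cite{zhu} asserts the same for the Gibbs algorithm. Theorem~\ref{thm:sign} shows that only one sign occurs for this algorithm.
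\end{remark}

\subsection{Size of the Gap}
\begin{definition}
The worst-case relative gap $R(n,\gamma)$ is the supremum of $\Delta_n/\Sigma_n$ over all learning problems with $\ell\in[0,1]$ and $\Sigma_n>0$.
\end{definition}
A loss with values in an interval of length $C$ is covered by replacing $\gamma$ with $C\gamma$. We bound $R$ with two lemmas. The first is effective when $\rho$ is small.

\begin{lemma}\label{lem:high}
If $\ell\in[0,1]$, then
\[
\Delta_n\le\Big(\frac{\lambda^2}{3}+\frac{(n-1)\lambda^2}{4}\min\{2,e^{4\lambda}\}\Big)\Sigma_n.
\]
\end{lemma}

The second is effective when $\rho$ is large. It compares the lautum information with the variance $\sigma^2$.

\begin{lemma}\label{lem:low}
Let $\ell\in[0,1]$.

(a) If $\kappa>0$ satisfies $\rho^2\sigma^2\le\kappa L(W;S)$, then $\In\le(\kappa+2\lambda)\Sigma_n$.

(b) The value $\kappa=8(1+\rho)$ satisfies this condition.
\end{lemma}

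These lemmas and the example in Section~\ref{sec:ex} give our main theorem.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $\gamma>0$,
\[
\frac1{21}\min\Big\{\frac{\gamma^2}{n},\frac{\gamma}{\sqrt n}\Big\}\le R(n,\gamma)\le\min\Big\{\frac{\gamma^2}{2n},\frac{10\gamma}{\sqrt n}\Big\}.
\]
In particular, $\In/\Sigma_n\to1$ uniformly over learning problems with $\ell\in[0,1]$ if and only if $\gamma=o(\sqrt n)$.
\end{theorem}

The upper bound is multiplicative, so it remains informative when the generalization error is far below its worst-case value. It confines that error to an interval determined by one individual sample information.

\begin{corollary}\label{cor:gen}
If $\ell\in[0,1]$, then $0\le\Delta_n\le\gamma^4/(4n^2)$ and
\[
\frac n\gamma\Iskl(W;Z_1)\le\gen\le\Big(1+\frac{\gamma^2}{2n}\Big)\frac n\gamma\Iskl(W;Z_1).
\]
\end{corollary}

\section{Asymptotic Results}\label{sec:asy}
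The proofs for this section are in Appendix~\ref{app:asy}.

\subsection{Asymptotics of the Worst-case Gap}
Here both $\gamma$ and the learning problem may depend on $n$. Lemma~\ref{lem:high} already has the best constant as $\rho\to0$. For $\rho\to\infty$, we need a sharp form of Lemma~\ref{lem:low}(b).

\begin{lemma}\label{lem:sharp}
Along any sequence of learning problems with $\ell\in[0,1]$, $\sigma>0$, $n\to\infty$ and $\rho\to\infty$,
\[
\liminf\frac{L(W;S)}{\rho\,\sigma^2}\ge\sqrt{\frac8\pi}.
\]
\end{lemma}

When $\sigma$ stays away from zero, we draw finitely many hypotheses from $P_W$ and reduce the claim to an inequality for Gaussian maxima. The error of this reduction is additive, so the case $\sigma\to0$ needs a separate argument.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ and $\gamma=\gamma_n$. Then
\[
R(n,\gamma)\sim
\begin{cases}
\dfrac{\gamma^2}{4n}&\text{if }\gamma/\sqrt n\to0,\\[2ex]
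\sqrt{\dfrac\pi8}\,\dfrac{\gamma}{\sqrt n}&\text{if }\gamma/\sqrt n\to\infty.
\end{cases}
\]
\end{theorem}

\subsection{Asymptotics of the Gap at a Fixed Temperature}
We now fix $\gamma$ and the learning problem, as in \cite{zhu}, but allow unbounded losses. The leading term is expressed through the covariance kernel
\[
K(z,z')\triangleq\E_{P_W^\infty}[\ell_\infty(W,z)\,\ell_\infty(W,z')].
\]

\begin{theorem}\label{thm:mom}
Suppose that $\ell(w,z)\le B(z)$ for all $w,z$, where $\E_\mu[B^p]<\infty$.

(a) If $p\ge3$, then
\begin{equation}\label{eq:second}
\lim_{n\to\infty}n^2\Delta_n=\gamma^4\,\E_{\mu\otimes\mu}[K(Z,Z')^2].
\end{equation}
The limit is positive if and only if $\sigma_\infty>0$.

(b) If $1\le p<3$, then $\Delta_n=o(n^{1-p})$.

(c) For every $1\le p<3$ and $\varepsilon>0$, some problem satisfying the hypothesis has $\Delta_n\ge n^{1-p-\varepsilon}$ for all large $n$.
\end{theorem}

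Thus $p=2$ is the smallest moment order that guarantees \eqref{eq:zb}, and $p=3$ is the smallest that guarantees $\Delta_n=O(n^{-2})$.

Some losses, such as the squared loss on $\mathbb R$, have no finite envelope $B$. The next theorem only constrains the loss on a test sample.

\begin{theorem}\label{thm:ui}
Suppose that, for some $n_0$,
\begin{equation}\label{eq:ui}
\lim_{M\to\infty}\sup_{n\ge n_0}\E_{P_W\otimes\mu}\big[\ell^2\one\{\ell>M\}\big]=0.
\end{equation}
Then $n\In$ and $n\Sigma_n$ both converge to $\gamma^2\sigma_\infty^2<\infty$. In particular, \eqref{eq:zb} holds.
\end{theorem}

\subsection{Comparison with the Earlier Asymptotics}
A bounded loss satisfies the hypotheses of Theorems~\ref{thm:mom}(a) and~\ref{thm:ui}. In the setting of \cite{zhu}, the gap is therefore $\Theta(n^{-2})$ whenever $\sigma_\infty>0$. That paper found this order in one Gaussian example. The first-order constant $\gamma^2\sigma_\infty^2$ is due to \cite[Theorems 2 and 3]{zhu} for bounded losses, and Theorem~\ref{thm:ui} extends it.

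The proofs in \cite{zhu} expand the Gibbs posterior around $P_W^\infty$. This approximation can fail once $\gamma$ is of order $\sqrt n$, and Theorems~\ref{thm:sign}--\ref{thm:sharp} do not use it. When $\gamma/\sqrt n$ tends to a positive constant, Theorem~\ref{thm:main} gives the order of $R$, but we do not determine its limit.

\section{Example}\label{sec:ex}
\textbf{Estimating a sign.} Let $\pi$ be uniform on $\mathcal W=\{-1,1\}$, let $\mu$ be a symmetric distribution on $\mathbb R$ with $\E|Z|<\infty$, and let $\ell(w,z)=|z|-wz$. The following bounds are proved in Appendix~\ref{app:ex}.

\begin{proposition}\label{prop:ex}
(a) If $\mu$ is uniform on $\{-\frac12,\frac12\}$, then $\ell\in\{0,1\}$ and
\[
\frac{\Delta_n}{\Sigma_n}\ge\frac{n-1}{n}\cdot\frac{\rho^2}{4+3\rho^2},\qquad\frac{\In}{\Sigma_n}\ge\frac{2\rho}{5}.
\]
Moreover, $\In/\Sigma_n\ge(\sqrt{\pi/8}-o(1))\rho$ as $n\to\infty$, uniformly in $\gamma$.

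(b) Let $q>1$ and $\Pr(|Z|>x)=x^{-q}$ for $x\ge1$. For fixed $\gamma$, there is $c>0$ such that $\Delta_n\ge c\,(n\log n)^{1-q}$ for all large $n$.
\end{proposition}

Part (a) is the coin-tossing problem of \cite[Remark 3]{zhu}. It is asymptotically extremal in both regimes of Theorem~\ref{thm:sharp}.

\textbf{Estimating the mean.} Let $\ell(w,z)=(w-z)^2$ and $\pi=\mathcal N(0,\frac12)$. Given $S$, the output is Gaussian with mean $\frac{\gamma}{(1+\gamma)n}\sum_iZ_i$ and variance $\frac1{2(1+\gamma)}$. If $\E[Z^4]<\infty$, then Jensen's inequality shows that $W^4$ is uniformly integrable in $n$. Hence \eqref{eq:ui} holds, and Theorem~\ref{thm:ui} covers every such $\mu$.

For $\mu=\mathcal N(0,\frac1{2\beta})$, the formulas in \cite[Section V]{zhu} give $n^2\Delta_n\to\gamma^4/(\beta^2(1+\gamma)^2)$. Here $K(z,z')=2zz'/(1+\gamma)$, so the limit agrees with \eqref{eq:second}, although this loss has no finite envelope.

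\onecolumn
\appendices

\section{Non-asymptotic Results}\label{app:non}

We use three standard tools. The first is the Efron--Stein inequality \cite[Theorem 3.1]{blm}. If $f$ is a square-integrable function of independent variables, and $f^{(k)}$ is obtained by resampling the $k$th variable, then $\Var f\le\frac12\sum_k\E[(f-f^{(k)})^2]$.

The second is the inequality between the logarithmic and arithmetic means,
\begin{equation}\label{eq:logmean}
(x-y)\log\frac xy\ge\frac{2(x-y)^2}{x+y}\qquad(x,y>0).
\end{equation}

The third concerns exponential tilts. Let $Q_0[e^g]<\infty$ and $Q_t\propto e^{tg}Q_0$ for $t\in[0,1]$. Differentiating in $t$ gives
\begin{equation}\label{eq:tilt}
\Dskl(Q_1\Vert Q_0)=\int_0^1\Var_{Q_t}(g)\,dt,\qquad D(Q_1\Vert Q_0)=\int_0^1t\Var_{Q_t}(g)\,dt,
\end{equation}
and $Q_1[f]-Q_0[f]=\int_0^1\Cov_{Q_t}(f,g)\,dt$ for bounded $f,g$. If $\osc g\le a$, then $e^{-a}\le dQ_t/dQ_s\le e^a$. Since $\Var_Q(f)=\min_xQ[(f-x)^2]$, it follows that
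\begin{equation}\label{eq:varcomp}
e^{-a}\Var_{Q_s}(f)\le\Var_{Q_t}(f)\le e^a\Var_{Q_s}(f)\qquad(s,t\in[0,1]).
\end{equation}

\begin{notation}
For $z,z'\in\mathcal Z$, $u\in\mathcal Z^{n-1}$ and $t\in[0,1]$, let
\[
h=h_{z,z'}\triangleq\lambda\big(\ell(\cdot,z')-\ell(\cdot,z)\big),\qquad Q_{t,u}\propto e^{th}P_{W|S=(z',u)},\qquad c(u)\triangleq\log Q_{0,u}[e^h].
\]
Thus $Q_{1,u}=P_{W|S=(z,u)}$ and $dQ_{1,u}/dQ_{0,u}=e^{h-c(u)}$. Let $P_t(du,dw)\triangleq\mu^{n-1}(du)Q_{t,u}(dw)$ and $\bar P\triangleq(P_0+P_1)/2$. Define the following functions of $(z,z')$:
\[
A\triangleq\Dskl(P_1\Vert P_0),\qquad T\triangleq\Dskl(P_{W|Z_1=z}\Vert P_{W|Z_1=z'}),\qquad V\triangleq\Var_{\bar P}(h).
\]
The symbol $\Eb$ denotes the average over $(z,z')\sim\mu\otimes\mu$.
\end{notation}

\subsection{Proof of Theorem~\ref{thm:sign}}
\begin{proof}
We first check integrability. Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\phi(0)=0$. Tilting by $e^h$ makes $h$ stochastically larger. Hence, for $t\in\{0,1\}$,
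\[
Q_{t,u}[\phi(|h|/\lambda)]\le Q_{1,u}[\phi(h_+/\lambda)]+Q_{0,u}[\phi(h_-/\lambda)]\le Q_{1,u}[\phi(\ell(\cdot,z'))]+Q_{0,u}[\phi(\ell(\cdot,z))].
\]
Each term on the right evaluates the loss at a sample outside the training set. Averaging gives
\begin{equation}\label{eq:test}
\Eb\,P_t[\phi(|h|/\lambda)]\le2\,\E_{P_W\otimes\mu}[\phi(\ell)],\qquad t\in\{0,1\}.
\end{equation}
The choice $\phi(x)=x$ shows that $h$ is integrable, and so is the training loss. Consequently,
\begin{equation}\label{eq:A}
A=\E\,\Dskl(Q_{1,U}\Vert Q_{0,U})=P_1[h]-P_0[h],\qquad\Eb A=2\lambda\gen<\infty.
\end{equation}

Let $X$ be either $S$ or $Z_1$, let $X'$ be an independent copy, and put $r(w,x)=(dP_{W|X=x}/dP_W)(w)$. For $P_W$-almost every $w$, the variables $r=r(w,X)$ and $r'=r(w,X')$ are i.i.d., positive and have mean one. Expanding the product gives $\frac12\E[(r-r')(\log r-\log r')]=\E[(r-1)\log r]$, where each side is finite exactly when $\log r$ and $r\log r$ are integrable. Integrating over $w$, we obtain
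\[
\Iskl(W;X)=\tfrac12\,\E\,\Dskl(P_{W|X}\Vert P_{W|X'}).
\]
For $X=S$, the log-likelihood ratio is $\gamma(L_e(w,S')-L_e(w,S))$ plus a term free of $w$. This recovers the identity $\In=\gamma\gen$. Using \eqref{eq:A}, and then taking $X=Z_1$, we get
\begin{equation}\label{eq:pair}
\In=\frac n2\,\Eb A,\qquad\Sigma_n=\frac n2\,\Eb T.
\end{equation}
The first identity is the replace-one formula of \cite{wang,aminian23}.

The $W$-marginals of $P_1$ and $P_0$ are $P_{W|Z_1=z}$ and $P_{W|Z_1=z'}$. The chain rule for KL divergence, applied in both directions, gives
\begin{equation}\label{eq:chain}
A-T=\E_{P_1}D\big(P_1(\cdot|W)\Vert P_0(\cdot|W)\big)+\E_{P_0}D\big(P_0(\cdot|W)\Vert P_1(\cdot|W)\big),
\end{equation}
where $P_t(\cdot|W)$ is the conditional law of $U$. The two terms have the same $\Eb$-average by symmetry. Substituting into \eqref{eq:pair} proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:high}}
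\begin{proof}
Let $f_0,f_1$ be the $\pi$-densities of the $W$-marginals of $P_0,P_1$. By \eqref{eq:A}, $A=\int(h-\bar P[h])(f_1-f_0)\,d\pi$. The Cauchy--Schwarz inequality and \eqref{eq:logmean} give
\[
A^2\le V\int\frac{2(f_1-f_0)^2}{f_0+f_1}\,d\pi\le VT.
\]
A second application of Cauchy--Schwarz yields
\begin{equation}\label{eq:cs}
(\Eb A)^2\le\Eb V\cdot\Eb T.
\end{equation}
This holds for any loss with $\Eb V<\infty$.

We now bound $\Eb V$ by a multiple of $\Eb A$. Put $\bar Q_u=(Q_{0,u}+Q_{1,u})/2$. Conditioning on $U$ gives $V=\E\Var_{\bar Q_U}(h)+\Var(\bar Q_U[h])$. By convexity of the variance and the symmetry between $z$ and $z'$,
\begin{equation}\label{eq:split}
\Eb V\le\Eb\,\E\Var_{\bar Q_U}(h)+\Eb\Var(Q_{1,U}[h]).
\end{equation}

\emph{First term.} Let $x=h-c(u)$, so that $|x|\le2\lambda$ and $Q_{1,u}-Q_{0,u}=2\tanh(x/2)\,\bar Q_u$. The inequality $y\coth y\le1+y^2/3$ gives
\[
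\Var_{\bar Q_u}(h)\le\bar Q_u[x^2]\le\Big(1+\frac{\lambda^2}3\Big)\bar Q_u[2x\tanh(x/2)]=\Big(1+\frac{\lambda^2}3\Big)\Dskl(Q_{1,u}\Vert Q_{0,u}).
\]
The first term of \eqref{eq:split} is therefore at most $(1+\lambda^2/3)\Eb A$.

\emph{Second term.} Write $u=(y,u')$, let $y'$ be a resampled copy of $y$, and put $q_{z,s}\propto e^{sh_{y,y'}}P_{W|S=(z,y',u')}$. By Efron--Stein, the second term is at most $\frac{n-1}2\E[\Gamma^2]$, where all samples are averaged and
\[
\Gamma=q_{z,1}[h_{z,z'}]-q_{z,0}[h_{z,z'}]=\int_0^1\Cov_{q_{z,s}}(h_{z,z'},h_{y,y'})\,ds.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:gamma}
\Gamma^2\le\int_0^1\Var_{q_{z,s}}(h_{z,z'})\,ds\cdot\int_0^1\Var_{q_{z,s}}(h_{y,y'})\,ds.
\end{equation}
The first factor is at most $\lambda^2$. The second has mean $\Eb A$, by \eqref{eq:tilt} and exchangeability. Hence $\E[\Gamma^2]\le\lambda^2\Eb A$.

Alternatively, replace $q_{z,s}$ in \eqref{eq:gamma} by $q_{z'',s}$, where $z''$ is a further independent sample. Since $\osc h_{z,z''}\le2\lambda$, this costs a factor of at most $e^{4\lambda}$ by \eqref{eq:varcomp}. The second factor no longer depends on $(z,z')$. The average of the first factor over $(z,z')$ is at most $\lambda^2/2$, because $\Eb[h_{z,z'}(w)^2]=2\lambda^2\Var\ell(w,Z)\le\lambda^2/2$ for every $w$. Hence also $\E[\Gamma^2]\le\frac12e^{4\lambda}\lambda^2\Eb A$.

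Altogether,
\[
\Eb V\le\Big(1+\frac{\lambda^2}3+\frac{(n-1)\lambda^2}4\min\{2,e^{4\lambda}\}\Big)\Eb A.
\]
Insert this into \eqref{eq:cs}, divide by $\Eb A$ if it is nonzero, and use \eqref{eq:pair}. If $\Eb A=0$, both sides of the claim vanish.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:low}}
\begin{proof}
Write $L=L(W;S)$.

(a) Let $r=dP_{W,Z_1}/d(P_W\otimes\mu)$, $x=|r-1|$ and $t=(r-1)\log r$. By \eqref{eq:logmean}, $x^2\le t+tx/2$, so $x\le\sqrt t+t/2$. The measures $P_{W,Z_1}$ and $P_W\otimes\mu$ have the same marginals, and $|\tilde\ell|\le2$. Therefore
\[
\gen=\E_{P_W\otimes\mu}[(1-r)\tilde\ell]\le\sigma\sqrt{\Iskl(W;Z_1)}+\Iskl(W;Z_1).
\]
Multiplying by $\gamma$ and using $L\le\In$, we obtain
\[
\In\le\rho\sigma\sqrt{\Sigma_n}+\lambda\Sigma_n\le\sqrt{\kappa\In\Sigma_n}+\lambda\Sigma_n\le\tfrac12\In+\big(\tfrac\kappa2+\lambda\big)\Sigma_n,
\]
which proves (a).

(b) Put $X_w(s)=-\lambda\sum_i\tilde\ell(w,z_i)$. It differs from $-\gamma L_e(w,s)$ by a function of $w$ plus a function of $s$. The information density can thus be written as
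\[
\iota(w,s)\triangleq\log\frac{dP_{W|S=s}}{dP_W}(w)=X_w(s)+\alpha(w)-F(s),
\]
with bounded $\alpha,F$ and the normalization $\E_{P_W}\alpha=0$. The function $X$ is centered in each argument. Jensen's inequality and the definition of $L$ then give
\begin{equation}\label{eq:F}
F(s)=\log\E_{P_W}\big[e^{X_W(s)+\alpha(W)}\big]\ge0,\qquad\E F(S)=L,\qquad\E|F(S)-L|\le2L.
\end{equation}
Let $d(w)=-\E\,\iota(w,S)=L-\alpha(w)$, where $S\sim\mu^n$. Then
\begin{equation}\label{eq:iota}
\E_{P_W}d=L,\qquad\E\,e^{\iota(w,S)}=1,\qquad\iota(w,S)=X_w(S)-d(w)-(F(S)-L).
\end{equation}

The function $\psi(x)=x^2/(2+|x|)$ is $1$-Lipschitz and satisfies $\psi(x)\le e^x-1-x$. For $x\ge0$ the latter is clear, and for $x=-t<0$ it is equivalent to $\tanh(t/2)\le t/2$. Hence $d(w)=\E[e^\iota-1-\iota]\ge\E\psi(\iota)\ge0$. By \eqref{eq:F} and \eqref{eq:iota},
\[
\E\psi(X_w)\le\E\psi(\iota)+d(w)+2L\le2d(w)+2L.
\]

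Let $\sigma_w^2=\E_\mu[\tilde\ell(w,Z)^2]$. This is the variance of a $[-1,1]$-valued variable, so $\sigma_w\le1$. Since $X_w$ is a sum of independent centered terms and $|\tilde\ell|\le2$,
\[
\E X_w^2=\rho^2\sigma_w^2,\qquad\E X_w^4\le\rho^4\sigma_w^2\theta_w^2,\qquad\text{where }\theta_w^2\triangleq\frac{4+3(n-1)\sigma_w^2}{n}\le4.
\]
Cauchy--Schwarz gives $\E|X_w|^3\le\rho\theta_w\E X_w^2$ and $(\E X_w^2)^2\le\E\psi(X_w)\cdot\E[X_w^2(2+|X_w|)]$. Combining these bounds,
\begin{equation}\label{eq:pointwise}
\frac{\rho^2\sigma_w^2}{2+\rho\theta_w}\le2d(w)+2L.
\end{equation}
Use $\theta_w\le2$ and average over $w\sim P_W$ to obtain $\rho^2\sigma^2\le8(1+\rho)L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:gen}}
\begin{proof}
Lemma~\ref{lem:high} gives $\Delta_n\le\frac12\rho^2\Sigma_n$, and $\rho^2/2\le10\rho$ for $\rho\le20$. For $\rho\ge20$, Lemma~\ref{lem:low} and $2\lambda\le\sqrt2\rho$ give $R\le7+(8+\sqrt2)\rho\le10\rho$.

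The lower bound comes from Proposition~\ref{prop:ex}(a). It gives $R\ge\rho^2/(8+6\rho^2)$, which is at least $\rho^2/14$ for $\rho\le1$ and at least $\rho/21$ for $1\le\rho\le3$. For $\rho\ge3$, it gives $R\ge2\rho/5-1\ge\rho/15$.

Finally, \eqref{eq:tilt} gives $A\le\lambda^2$, so $\Sigma_n\le\In\le\gamma^2/(2n)$, as is known from \cite{raginsky}. The corollary follows from $0\le\Delta_n\le\frac12\rho^2\Sigma_n$ and $\In=\gamma\gen$.
\end{proof}

\section{Asymptotic Results}\label{app:asy}

\subsection{Proof of Lemma~\ref{lem:sharp}}
We begin with a Gaussian inequality, for which we claim no novelty. It follows from the rotation argument of Maurey and Pisier \cite{pisier}. Related estimates for the maximal covariance with a Gaussian vector appear in \cite{schrott}.

\begin{lemma}\label{lem:gauss}
Let $G$ be a standard Gaussian vector in $\mathbb R^k$, let $x_1,\dots,x_k\in\mathbb R^k$, and let $b_1+\dots+b_k=0$. Then
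\[
\E\max_j(\langle x_j,G\rangle+b_j)\ge\sqrt{\frac2\pi}\,\frac1{k^2}\sum_{i,j}|x_i-x_j|.
\]
\end{lemma}
\begin{proof}
For $\beta>0$, let $\Phi_b(y)=\beta^{-1}\log\sum_je^{\beta(\langle x_j,y\rangle+b_j)}$. It exceeds the maximum by at most $\beta^{-1}\log k$. Since $\E\Phi_b(G)\ge\max_jb_j$, the map $b\mapsto\E\Phi_b(G)$ attains its minimum on $\{\sum_jb_j=0\}$, say at $b^*$. Write $\Phi=\Phi_{b^*}$, and let $\omega_j(y)\propto e^{\beta(\langle x_j,y\rangle+b_j^*)}$ be the associated probability weights. The first-order condition is $\E\omega_j(G)=1/k$ for all $j$.

We have $\nabla\Phi=\sum_j\omega_jx_j$. The Hessian $H=\nabla^2\Phi$ is $\beta$ times the covariance matrix of the $x_j$ under $\omega$, so it is positive semidefinite. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\Phi(G)\ge\E\sum_j\omega_j(G)(\langle x_j,G\rangle+b_j^*)=\E\langle\nabla\Phi(G),G\rangle=\E\tr H(G).
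\end{equation}

Let $G'$ be an independent copy of $G$. Along the path $G\cos\vartheta+G'\sin\vartheta$, $0\le\vartheta\le\pi/2$, position and velocity are independent standard Gaussian vectors. Hence
\begin{equation}\label{eq:mp}
\E|\nabla\Phi(G)-\nabla\Phi(G')|\le\frac\pi2\,\E|H(G)G'|\le\sqrt{\frac\pi2}\,\E\tr H(G).
\end{equation}
The last step is the triangle inequality in an eigenbasis of $H(G)$.

Draw an index $N$ from $\omega(G)$. It is uniformly distributed, and by the last equality in \eqref{eq:ibp},
\[
\E|x_N-\nabla\Phi(G)|^2=\beta^{-1}\E\tr H(G)\le\beta^{-1}\E\max_j|\langle x_j,G\rangle|.
\]
The left side of \eqref{eq:mp} therefore tends to $k^{-2}\sum_{i,j}|x_i-x_j|$ as $\beta\to\infty$. The left side of the lemma is at least $\E\Phi(G)-\beta^{-1}\log k$. Combining \eqref{eq:ibp} with \eqref{eq:mp} and letting $\beta\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
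We keep the notation from the proof of Lemma~\ref{lem:low}. Suppose the claim fails. Then, along a subsequence, $L\le c_0\rho\sigma^2$ for a constant $c_0<\sqrt{8/\pi}<2$, and $\sigma\to\sigma_*\in[0,1]$.

\emph{Case 1: $\sigma_*>0$.} Fix $k\ge2$, and let $W_1,\dots,W_k$ be i.i.d. from $P_W$ and independent of $S$. The variable $\frac1k\sum_je^{X_{W_j}(s)+\alpha(W_j)}$ has mean $e^{F(s)}$. By Jensen's inequality and \eqref{eq:F},
\begin{equation}\label{eq:replica}
\frac L\rho\ge\E\max_j\Big(\frac{X_{W_j}(S)}\rho+b_j\Big)-\frac{\log k}\rho,\qquad b_j=\frac1\rho\Big(\alpha(W_j)-\frac1k\sum_i\alpha(W_i)\Big).
\end{equation}
Here we also used $\E\alpha(W_i)=0$.

Condition on $W_1,\dots,W_k$. The vector $(X_{W_j}(S)/\rho)_j$ is $n^{-1/2}$ times a sum of $n$ i.i.d. centered vectors in $[-2,2]^k$. Choose $x_1,\dots,x_k\in\mathbb R^k$ with the same Gram matrix as the functions $\tilde\ell(W_j,\cdot)\in L^2(\mu)$. The Gaussian vector $(\langle x_j,G\rangle)_j$ then has the same covariance.

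We compare the two expected maxima by Lindeberg's method with a smoothed maximum, as in \cite{chatterjee}. The third derivative of $y\mapsto\beta^{-1}\log\sum_je^{\beta(y_j+b_j)}$ in a direction $v$ is $\beta^2$ times a third central moment of the coordinates of $v$. Its absolute value is thus at most $8\beta^2\|v\|_\infty^3$. Replace the $n$ summands one at a time by Gaussian vectors with the same covariance. By Taylor's formula, the expected maxima differ by at most $\beta^{-1}\log k+C_k\beta^2n^{-1/2}$, where $C_k$ depends only on $k$. For $\beta=n^{1/6}$ this tends to zero, uniformly in the $W_j$ and $b_j$.

Next, $|x_i-x_j|^2=\Var_\mu(\ell(W_i,Z)-\ell(W_j,Z))\le1$. So $\E|x_i-x_j|\ge\E|x_i-x_j|^2=2\sigma^2$ for $i\ne j$. Lemma~\ref{lem:gauss} and \eqref{eq:replica} give
\[
c_0\sigma_*^2\ge\liminf\frac L\rho\ge\sqrt{\frac8\pi}\Big(1-\frac1k\Big)\sigma_*^2,
\]
which is false for large $k$.

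\emph{Case 2: $\sigma_*=0$.} We have $\E_{P_W}[\sigma_W^2\one\{\sigma_W^2\ge\sigma^2/2\}]\ge\sigma^2/2$, while $d\ge0$ and $\E_{P_W}d=L<2\rho\sigma^2$. So for each $n$ there is a hypothesis $w$ with
\[
\sigma_w^2\ge\sigma^2/2\qquad\text{and}\qquad d(w)\le4\rho\sigma_w^2.
\]
For this $w$ we also have $L\le4\rho\sigma_w^2$. Then \eqref{eq:pointwise} gives $2/\rho+\theta_w\ge1/16$. Since $\theta_w^2\le4/n+3\sigma_w^2$, we may pass to a further subsequence along which $\sigma_w\to s>0$.

By the central limit theorem for bounded triangular arrays, $X_w(S)/\rho$ converges in law to $\mathcal N(0,s^2)$. By \eqref{eq:F}, $\E|F(S)-L|/\rho\le4\sigma^2\to0$. Since $d(w)/\rho\le4$, the decomposition \eqref{eq:iota} yields
\[
\liminf\Pr\big(\iota(w,S)\ge\rho\big)\ge\Pr\big(\mathcal N(0,s^2)\ge5\big)>0.
\]
But $\E e^{\iota(w,S)}=1$, so Markov's inequality bounds the same probability by $e^{-\rho}\to0$. This is a contradiction.
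\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Both lower bounds are in Proposition~\ref{prop:ex}(a). If $\rho\to0$, then $\lambda\to0$, and Lemma~\ref{lem:high} gives $R\le\rho^2(\frac1{3n}+\frac14e^{4\lambda})\sim\rho^2/4$.

If $\rho\to\infty$, choose for each $n$ a problem with $\Delta_n/\Sigma_n\ge R-1$. It has $\sigma>0$, since $\sigma=0$ would force $\gen=0$ and hence $\Sigma_n=0$. By Lemma~\ref{lem:sharp}, Lemma~\ref{lem:low}(a) applies with $\kappa=(\sqrt{\pi/8}+o(1))\rho$. As $\lambda=o(\rho)$, we obtain $R\le(\sqrt{\pi/8}+o(1))\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mom}}
For the rest of this appendix, $\gamma$ and the learning problem are fixed. We use the following variant of \cite[Lemma 1]{zhu}.

\begin{lemma}\label{lem:conv}
Fix $m\ge1$ and a measurable $f:\mathcal W\to[0,\infty)$. The probability measure proportional to $\exp(-\lambda f-\lambda\sum_{k=m}^n\ell(\cdot,Z_k))\,\pi$ converges almost surely to $P_W^\infty$ in total variation.
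\end{lemma}
\begin{proof}
By the strong law of large numbers and Fubini's theorem, almost surely the unnormalized density converges $\pi$-almost everywhere to $e^{-\gamma L_\mu}$. It is bounded by one, so it also converges in $L^1(\pi)$. The limit has positive integral, because $P_W$ is equivalent to $\pi$ and $\E_{P_W}L_\mu<\infty$.
\end{proof}

In particular, for fixed $z,z',t$,
\begin{equation}\label{eq:tv}
\|P_t-\mu^{n-1}\otimes P_W^\infty\|_{\mathrm{TV}}=\E\|Q_{t,U}-P_W^\infty\|_{\mathrm{TV}}\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
We may assume that $B$ is finite everywhere. Let $\bar B=B(z)+B(z')$ and $a=a(z,z')=\lambda\bar B$. Then $\osc h\le a$, and hence $\osc c\le a$ and $A\le a$.

\emph{Step 1: reduction to the variance of $c$.} The conditional laws in \eqref{eq:chain} satisfy $P_1(du|w)\propto e^{-c(u)}P_0(du|w)$. Applying \eqref{eq:tilt} and \eqref{eq:varcomp} to each of the two divergences, we get
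\begin{equation}\label{eq:sandwich}
e^{-a}v\le A-T\le e^av,\qquad v\triangleq\frac12\sum_{t\in\{0,1\}}\E_{P_t}\Var_{P_t}(c(U)\mid W)\le\Var c(U).
\end{equation}
Let $q_{t,s}\propto e^{th_{z,z'}+sh_{y,y'}}P_{W|S=(z',y',u')}$. Integrating the mixed derivative of its log-normalizer over the unit square gives
\begin{equation}\label{eq:mixed}
c(y,u')-c(y',u')=\int_0^1\!\!\int_0^1\Cov_{q_{t,s}}(h_{z,z'},h_{y,y'})\,ds\,dt.
\end{equation}
In absolute value, this is at most $a(z,z')\,a(y,y')$. It is also at most $\osc c\le a(z,z')$. Efron--Stein therefore yields
\begin{equation}\label{eq:varc}
\Var c(U)\le\frac n2\,a^2\,\Eb[\min\{a,1\}^2].
\end{equation}

\emph{Step 2: part (b).} Use \eqref{eq:sandwich} and \eqref{eq:varc} on $\{a\le1\}$, and $A-T\le a$ on $\{a>1\}$. Since $e/4<1$, \eqref{eq:pair} gives
\begin{equation}\label{eq:env}
\Delta_n\le n^2\big(\Eb[\min\{a,1\}^2]\big)^2+n\,\Eb[a\one\{a>1\}].
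\end{equation}
For every $p\ge1$, the last term is at most $n\lambda^p\,\Eb[\bar B^p\one\{\bar B>1/\lambda\}]=o(n^{1-p})$. For $p\ge2$, the first term is $O(n^{-2})$. For $1\le p<2$, the function $\lambda^{-p}\min\{a,1\}^2$ is bounded by $\bar B^p$ and tends to zero pointwise, so the first term is $o(n^{2-2p})$. In both cases it is $o(n^{1-p})$ when $p<3$. This proves (b).

\emph{Step 3: linearization of $c$.} Let $p\ge3$ and fix $(z,z')$. Put
\[
\chi(y)=\gamma^2\big(K(z,y)-K(z',y)\big),\qquad\xi_n=n^{3/2}\big(c(U)-\E c(U)\big),\qquad\eta_n=\frac1{\sqrt n}\sum_{k=2}^n\chi(Z_k).
\]
The function $\chi$ is centered and square-integrable, and $n^2\Cov_{P_W^\infty}(h_{z,z'},h_{y,y'})=\chi(y)-\chi(y')$. By Lemma~\ref{lem:conv}, $n^2$ times \eqref{eq:mixed} converges almost surely to $\chi(y)-\chi(y')$. It is dominated by $\gamma^2\bar B\,(B(y)+B(y'))$, so it also converges in $L^2$. Efron--Stein, applied to the centered variable $\xi_n-\eta_n$, gives
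\[
\E(\xi_n-\eta_n)^2\le\frac{n-1}{2n}\,\E\Big[\big(n^2(c(Y,U')-c(Y',U'))-\chi(Y)+\chi(Y')\big)^2\Big]\to0,
\]
where $Y,Y'\sim\mu$ and $U'\sim\mu^{n-2}$ are independent. In particular, $\E\xi_n^2\to\E_\mu[\chi^2]$.

\emph{Step 4: conditioning on $W$ is negligible.} The variables $\eta_n$ converge in law to a Gaussian, and their second moments converge to its variance. So $\eta_n^2$ is uniformly integrable. Let $\eta_n^M$ be $\eta_n$ clipped to $[-M,M]$. Under $P_t$,
\[
\big\|\E[\xi_n|W]\big\|_2\le\|\xi_n-\eta_n\|_2+\|\eta_n-\eta_n^M\|_2+\big\|\E[\eta_n^M|W]-\E\eta_n^M\big\|_2.
\]
By \eqref{eq:tv}, the total variation distance from $P_t$ to the product of its marginals tends to zero. The variable in the last norm therefore tends to zero in $L^1$. It is bounded by $2M$, so it also tends to zero in $L^2$. Letting $n\to\infty$ and then $M\to\infty$ shows that $\|\E[\xi_n|W]\|_2\to0$. Hence $n^3v\to\E_\mu[\chi^2]$. Since $a\to0$, \eqref{eq:sandwich} gives $n^3(A-T)\to\E_\mu[\chi^2]$.

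\emph{Step 5: parts (a) and (c).} By Step 2, the set $\{a>1\}$ contributes $o(n^{-2})$ to $\Delta_n$. On $\{a\le1\}$, \eqref{eq:sandwich} and \eqref{eq:varc} give the integrable bound $n^3(A-T)\le\frac e2\gamma^4\bar B^2\,\Eb[\bar B^2]$. By dominated convergence,
\[
n^2\Delta_n\to\frac{\gamma^4}2\,\E\big[(K(Z,Y)-K(Z',Y))^2\big]=\gamma^4\,\E[K(Z,Y)^2],
\]
because $K$ is centered in each argument. Moreover, $K$ is the kernel of $\mathsf L^*\mathsf L$, where $\mathsf L:L^2(\mu)\to L^2(P_W^\infty)$ is the operator with kernel $\ell_\infty$. So $K=0$ almost everywhere if and only if $\sigma_\infty=0$. This proves (a). Part (c) follows from Proposition~\ref{prop:ex}(b) with $p<q<p+\varepsilon$ and $B(z)=2|z|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ui}}
\begin{proof}
By Lemma~\ref{lem:conv}, $P_W\to P_W^\infty$ in total variation. With \eqref{eq:ui}, this gives $\ell\in L^2(P_W^\infty\otimes\mu)$, so $\sigma_\infty<\infty$. Put
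\[
g=h/\lambda=\ell(w,z')-\ell(w,z),\qquad\bar g(z,z')=P_W^\infty[g].
\]
These functions do not depend on $n$, and $\Eb\Var_{P_W^\infty}(g)=2\sigma_\infty^2$.

Let $\nu_n$ be the law of $(z,z',W)$, where $(z,z')\sim\mu\otimes\mu$ and $W$ is drawn from $\bar P$. By \eqref{eq:tv}, $\nu_n\to\mu\otimes\mu\otimes P_W^\infty$ in total variation. Inequality \eqref{eq:test} with $\phi(x)=x^2\one\{x>M\}$ shows that $g^2$ is uniformly integrable under the $\nu_n$, $n\ge n_0$. The same holds for $(g-\bar g)^2$, since $\bar g$ is square-integrable and its law does not depend on $n$. Therefore
\[
\limsup_{n\to\infty}\lambda^{-2}\,\Eb V\le\lim_{n\to\infty}\nu_n[(g-\bar g)^2]=2\sigma_\infty^2.
\]

The functional $\Var_Q(g)=\frac12\iint(g(w)-g(w'))^2Q(dw)Q(dw')$ is lower semicontinuous in total variation. By \eqref{eq:tilt}, Lemma~\ref{lem:conv} and Fatou's lemma,
\[
\liminf_{n\to\infty}\lambda^{-2}\,\Eb A=\liminf_{n\to\infty}\Eb\int_0^1\E\Var_{Q_{t,U}}(g)\,dt\ge2\sigma_\infty^2.
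\]

Since $\Eb T\le\Eb A$, \eqref{eq:cs} implies $\Eb A\le\Eb V$. So $\lambda^{-2}\Eb A$ and $\lambda^{-2}\Eb V$ both tend to $2\sigma_\infty^2$. The same is true of $\lambda^{-2}\Eb T$. If $\sigma_\infty>0$, this follows from $(\Eb A)^2/\Eb V\le\Eb T\le\Eb A$, and otherwise from $0\le\Eb T\le\Eb A$. Now apply \eqref{eq:pair}.
\end{proof}

\section{Sign Estimation Example}\label{app:ex}

\subsection{Preparation: the Two Information Measures}
In this problem $P_W$ is uniform and $\E[W|S]=\tanh(\lambda\sum_iZ_i)$. Let $Y=Z_2+\dots+Z_n$ and $m(z)=\E\tanh(\lambda(z+Y))$. The density of $P_{W,Z_1}$ with respect to $P_W\otimes\mu$ is $1+w\,m(z)$, and $\gen=\E[WZ_1]$. Hence
\begin{equation}\label{eq:exinfo}
\In=n\,\E[\lambda Z\,m(Z)],\qquad\Sigma_n=n\,\E[m(Z)\artanh m(Z)].
\end{equation}
Averaging over the sign of $Y$ gives
\begin{equation}\label{eq:m}
m(z)=\tanh(\lambda z)\,\E\bigg[\frac{\cosh^2(\lambda z)}{\cosh^2(\lambda z)+\sinh^2(\lambda Y)}\bigg].
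\end{equation}
Thus $m$ is odd, and $m(z)(\lambda z-\artanh m(z))\ge0$ for all $z$.

\subsection{Proof of Proposition~\ref{prop:ex}}
\begin{proof}
(a) Put $b=\lambda/2$ and $m_0=m(1/2)=\theta\tanh b$, where $\theta\in(0,1]$ is the expectation in \eqref{eq:m}. By \eqref{eq:exinfo}, $\In/\Sigma_n=b/\artanh m_0$. Convexity of $\artanh$ on $[0,1)$ gives $\artanh m_0\le\theta b$, so $\Delta_n/\Sigma_n\ge1/\theta-1\ge1-\theta$.

The variable $N=2Y$ is a sum of $n-1$ independent signs. As $N$ is an integer,
\[
\frac{\sinh^2(bN)}{\cosh^2b}\ge N^2\tanh^2b\ge\frac{N^2b^2}{1+b^2}.
\]
Using Cauchy--Schwarz, $\E N^2=n-1$ and $\E N^4\le3(n-1)^2$, we find
\[
1-\theta\ge\E\bigg[\frac{b^2N^2}{1+b^2+b^2N^2}\bigg]\ge\frac{(n-1)b^2}{1+b^2+3(n-1)b^2}\ge\frac{(n-1)b^2}{1+3nb^2}.
\]
Since $nb^2=\rho^2/4$, this is the first bound.

Next, let $N_n=2\sum_{i=1}^nZ_i$. Then $m_0=\E[WN_n]/n\le\E|N_n|/n\le n^{-1/2}$. On $[0,2^{-1/2}]$ we have $\artanh x\le5x/4$. Therefore $\In/\Sigma_n\ge\frac45b\sqrt n=2\rho/5$. Finally, $\E|N_n|\sim\sqrt{2n/\pi}$, so $\artanh m_0\le(1+o(1))\sqrt{2/(\pi n)}$ uniformly in $\gamma$. This gives the last bound.

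(b) Let $z_n=(2q/\gamma)\,n\log n$. By the law of large numbers, $\lambda(z_n+Y)\to\infty$ in probability, so $m(z_n)\to1$. As $m$ is increasing, $m(z)\ge1/2$ for all $z\ge z_n$ once $n$ is large. On the other hand, for $z\ge1$,
\[
1-m(z)\ge\Pr(Y\le-z)\ge\Pr(Z_2\le-z)\Pr(Y-Z_2\le0)\ge\tfrac14z^{-q}.
\]
Hence $\artanh m(z)\le\frac12\log(8z^q)\le\lambda z/2$ for all $z\ge z_n$ once $n$ is large. The integrand of $\Delta_n$ in \eqref{eq:exinfo} is even and nonnegative, so
\[
\Delta_n\ge\frac{n\lambda}4\,\E\big[|Z|\one\{|Z|\ge z_n\}\big]=\frac{\gamma q}{4(q-1)}\,z_n^{1-q}.\qedhere
\]
\end{proof}

\end{document}
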